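# Regret of data distribution tailoring revisited: a proof from the variance of a sample mean

Claude

*Autonomous unpublished manuscript*

**Abstract** Data distribution tailoring is the problem of collecting, from several sources, a data set with prescribed numbers of tuples from given groups. For sources with unknown distributions, Chang, Cui, Nargesian, Asudeh and Jagadish proposed the EpsilonGreedy algorithm and bounded its regret at time $t$ by $O(t^{2/3}(\log t)^{1/3})$. In this paper, we give a short, self-contained proof of that theorem. The only statistical fact it uses is the variance of a sample mean. It needs no tail bound, no clean event, and no estimate of how often a source has been sampled. The resulting bound is explicit, does not depend on the gaps between sources, and extends to changing count requirements and unequal costs.

## 1 Introduction

A data set that represents every group of interest often has to be assembled from several sources. The *data distribution tailoring* (DT) problem [1, 2] asks which source to query at each step. When the composition of the sources is unknown, it must be learned during collection. The EpsilonGreedy algorithm of Chang et al. [2] occasionally queries a random source, and otherwise queries the source with the highest estimated reward. Unlike in an ordinary bandit problem, the reward of one source depends on all the others.

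**Example 1** A clinic needs 100 records from each of two groups. Two registries contain these groups in proportions $(0.1,0.9)$ and $(0.2,0.8)$. Rewards compare each proportion with the best one available, so the first registry has reward $100\cdot\frac{0.1}{0.2}+100\cdot\frac{0.9}{0.9}=150$. If the second registry had proportions $(0.4,0.6)$, the reward of the first would fall to 125.

An analysis has to deal with two difficulties. Estimated rewards are ratios whose denominators can be small or zero. Also, the number of samples behind each estimate is random and depends on the samples themselves. The argument in [2] builds a *clean event* from three layers of tail bounds and propagates relative errors through the ratios.

**Summary of Results** We reprove the main theorem of [2], the regret bound stated there as Theorem 3, for the same algorithm and under the same hypotheses.

- We bound the loss of a greedy choice by a multiple of the estimation error. The bound holds for errors of every size, so no bad outcomes have to be excluded. (§ 3.2, Lemma 1)
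- We bound the squared error summed over all rounds by charging it to the rounds in which a source is queried. In those rounds, no sample size occurs twice. (§ 3.2, Lemma 2)
- We show that the same proof covers changing counts and unequal costs. (§ 5)

Table 1 compares the proof with earlier arguments, and § 4 credits the ideas it borrows.

**Table 1** Comparison of regret proofs for $\varepsilon$-greedy

| Proof | Setting | Statistical input |
|---|---|---|
| Chang et al. [2] | DT | Tail bounds for the number of exploration rounds, their split among sources, and the group counts |
| Clean-event method [3] | Ordinary bandits | Tail bounds for sample sizes and sample means, and a union bound over sample sizes |
| Oracle reduction [4] | Contextual bandits | A separately proved guarantee for an online regression algorithm |
| This paper | DT | The variance of a sample mean |

## 2 Problem definition

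We use the model of [2].

### 2.1 Data sources and groups

There are sources $D_1,\dots,D_n$ and disjoint groups $G_1,\dots,G_m$. We take $n\ge2$, since a single source gives zero regret. A query to $D_i$ costs $C_i=1$ and returns a tuple of $G_j$ with unknown probability $P_{i,j}$, independently of the past. Let

$$P_j^*=\max_i P_{i,j},\qquad p^*=\min_j P_j^*,$$

and assume that $p^*>0$. Each group has a count requirement $Q_j\ge0$, and $Q=\sum_jQ_j$. As in [2, Theorem 3], the $Q_j$ stay fixed during the run.

### 2.2 Reward and regret

A tuple of $G_j$ is worth $Q_j/P_j^*$. The expected reward of a source is therefore

$$\mu(D_i)=\sum_{j=1}^m Q_j\,\frac{P_{i,j}}{P_j^*}\in[0,Q].\tag{1}$$

Let $I_s$ be the index of the source queried in round $s$. The *loss* in round $s$ and the *regret* at time $t$ are

$$\ell_s=\max_i\mu(D_i)-\mu(D_{I_s})\in[0,Q],\qquad \mathcal L(t)=\sum_{s=1}^t\mathbb E[\ell_s].$$

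## 3 Unknown distribution model

In this section, we recall the algorithm (§ 3.1) and prove its regret bound (§ 3.2).

### 3.1 EpsilonGreedy algorithm

Let $N_i(s)$ be the number of queries made to $D_i$ before round $s$, counting both exploration and exploitation. In round $s$, let $\bar P_{i,j}$ be the fraction of these queries that returned $G_j$, and let $\bar P_j^*=\max_i\bar P_{i,j}$.

> **Algorithm 1** EpsilonGreedy with unit costs [2, Algorithm 4]
>
> **Require:** An exploration parameter $\alpha>0$.
>
> 1. In rounds $s=1,\dots,n$, query $D_s$.
> 2. In each round $s>n$, with probability $\varepsilon_s=\min\{1,\alpha(\ln s/s)^{1/3}\}$, *explore*: query a uniformly random source.
> 3. Otherwise *exploit*: query a source that maximizes $\bar\mu(D_i)=\sum_jQ_j\bar P_{i,j}/\bar P_j^*$.

Ties may be broken arbitrarily. Until every group has been seen, some $\bar P_j^*$ is zero and step 3 is undefined. We allow that step to choose any source in this case, so the result holds under every convention.

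### 3.2 Analysis of EpsilonGreedy

Write $H_t=\sum_{k=1}^t1/k$. From now on, sums over $s$ range over $n<s\le t$.

**Theorem 1** *In the model of § 2, for every $t>n$, EpsilonGreedy satisfies*

$$\mathcal L(t)\le Qn+Q\sum_s\varepsilon_s+\frac{4Qn}{p^*}\sqrt{\frac{tH_t}{\varepsilon_t}}.\tag{2}$$

*In particular, $\mathcal L(t)=O\big(t^{2/3}(\log t)^{1/3}\big)$, with a constant that depends only on $n$, $Q$, $p^*$ and $\alpha$.*

The proof tracks one quantity, the estimation error at the start of round $s$:

$$\delta_s=\Big(\sum_{i,j}(\bar P_{i,j}-P_{i,j})^2\Big)^{1/2}.$$

Lemma 1 bounds the loss from exploitation in terms of $\delta_s$, and Lemma 2 bounds the sum of the $\mathbb E[\delta_s^2]$. The theorem then follows by Cauchy–Schwarz.

**Lemma 1** *In every exploitation round, $\ell_s\le4Q\delta_s/p^*$.*

*Proof* Each $\bar P_{i,j}$ is within $\delta_s$ of $P_{i,j}$, so each $\bar P_j^*$ is within $\delta_s$ of $P_j^*$. If some $\bar P_j^*$ is zero, then $\delta_s\ge p^*$, and the claim follows from $\ell_s\le Q$. Otherwise, each ratio $r=\bar P_{i,j}/\bar P_j^*$ lies in $[0,1]$, and

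$$\left|r-\frac{P_{i,j}}{P_j^*}\right|=\frac{\big|r\,(P_j^*-\bar P_j^*)+(\bar P_{i,j}-P_{i,j})\big|}{P_j^*}\le\frac{2\delta_s}{p^*}.$$

Hence $|\bar\mu(D_i)-\mu(D_i)|\le2Q\delta_s/p^*$ for every $i$, and a maximizer of $\bar\mu$ loses at most twice this amount. □

**Lemma 2** *For every $t>n$, we have $\sum_s\mathbb E[\delta_s^2]\le n^2H_t/\varepsilon_t$.*

*Proof* We may suppose that each source draws an infinite list of independent answers in advance and returns them in order. Let $Z_{i,k}$ be the squared Euclidean distance between $(P_{i,j})_j$ and the group frequencies among the first $k$ answers on the list of $D_i$. Then $\delta_s^2=\sum_iZ_{i,N_i(s)}$. For each fixed $k$, the variance of a sample mean gives

$$\mathbb E[Z_{i,k}]=\sum_j\frac{P_{i,j}(1-P_{i,j})}{k}\le\frac1k.$$

Fix $i$. The history before round $s$ determines $Z_{i,N_i(s)}$. Given that history, $D_i$ is queried with probability at least $\varepsilon_s/n\ge\varepsilon_t/n$, since $\ln s/s$ decreases for $s\ge3$. Therefore

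$$\frac{\varepsilon_t}{n}\sum_s\mathbb E\big[Z_{i,N_i(s)}\big]\;\le\;\mathbb E\Big[\sum_{s:\,I_s=i}Z_{i,N_i(s)}\Big]\;\le\;\mathbb E\Big[\sum_{k=1}^tZ_{i,k}\Big]\;\le\;H_t.\tag{3}$$

The middle inequality holds outcome by outcome: each query to $D_i$ increases $N_i$, so the rounds with $I_s=i$ have distinct values $N_i(s)\in\{1,\dots,t\}$. Summing (3) over $i$ proves the lemma. □

*Proof of Theorem 1* The first $n$ rounds and the exploration rounds lose at most $Q$ each. This gives the first two terms of (2). By Lemma 1, Cauchy–Schwarz and Lemma 2, the expected loss from exploitation is at most

$$\frac{4Q}{p^*}\sum_s\mathbb E[\delta_s]\le\frac{4Q}{p^*}\Big(t\sum_s\mathbb E[\delta_s^2]\Big)^{1/2}\le\frac{4Qn}{p^*}\sqrt{\frac{tH_t}{\varepsilon_t}}.$$

This proves (2). For all $t$ beyond a threshold that depends only on $\alpha$, we have $\varepsilon_t=\alpha(\ln t/t)^{1/3}$. Since $\sum_ss^{-1/3}\le\frac32t^{2/3}$ and $H_t\le2\ln t$, inequality (2) then gives

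$$\mathcal L(t)\le Qn+Q\left(\frac{3\alpha}{2}+\frac{4n}{p^*}\sqrt{\frac2\alpha}\right)t^{2/3}(\ln t)^{1/3}.\qquad\square$$

## 4 Related work

**Data Distribution Tailoring** Nargesian, Asudeh and Jagadish introduced DT [1]. The reward (1), the algorithm and the asymptotic statement of Theorem 1 are due to Chang et al. [2]. Theirs is the only earlier proof of this theorem that we know of, and it needs a repair. Their Lemma 3 applies a Chernoff bound with relative deviation of order $t^{-1/3}(\log t)^{-1/6}$ to a count with mean of order $t^{2/3}(\log t)^{1/3}$. The exponent is then bounded, so the claimed failure probability $O(t^{-4})$ does not follow. That step requires a deviation larger by a factor of order $\sqrt{\log t}$. Our proof has no corresponding step.

**Known Distributions** The other two theorems of [2] concern known distributions and are not reproved here. The first is restated from [1]. The second treats two groups with unit costs, and asserts that $\sqrt Q\,(F-Q)$ has a finite limit, where $F$ is the expected collection cost. It does not hold as printed. If $q=\max_jP_j^*<1$, the last missing tuple alone takes at least $1/q$ queries in expectation. Thus $F-Q\ge1/q-1>0$, and the expression diverges.

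**Analyses of $\varepsilon$-Greedy** Auer, Cesa-Bianchi and Fischer [5] analyze decaying exploration for ordinary bandits using tail bounds. Slivkins [3, Chapter 1] states the $t^{2/3}(\log t)^{1/3}$ bound for ordinary bandits and develops the clean-event method for it. That method controls the error in each round, so it must show that every source has been sampled often and that the estimates are accurate at every possible sample size. Summing over rounds first, as in (3), removes both tasks.

The closest argument to ours is that of Foster and Rakhlin [4], who reduce the regret of $\varepsilon$-greedy for contextual bandits to the cumulative squared error of an online regression oracle. From them we take the combination of the probability floor $\varepsilon/n$ with Cauchy–Schwarz. Their reduction has the oracle's error guarantee as a hypothesis. Inequality (3) proves the guarantee needed here directly, for the frequencies that EpsilonGreedy uses.

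**Standard Devices** Drawing the answers in advance and reindexing a sum by the number of pulls are both standard in bandit theory [3, 6]. Our contribution is to apply them to the realized squared errors and to pair the result with Lemma 1, which needs no assumption that the error is small.

## 5 Extensions

**Changing Count Requirements** In an actual collection run, $Q_j$ decreases as tuples arrive, a case that [2, Theorem 3] sets aside. Let the counts in round $s$ be any nonnegative numbers, determined by the history, with sum at most $Q$. Define $\mu$, $\bar\mu$ and $\ell_s$ using these current counts. Lemma 1 concerns a single round and Lemma 2 does not involve the counts, so (2) holds unchanged. A run that has finished may be continued with all counts zero, at no loss. As in [2], the bound concerns regret in the reward (1), not total collection cost.

**Unequal Costs** With costs $C_i\in[C_{\min},C_{\max}]$ and $C_{\min}>0$, the algorithm of [2] maximizes an estimate of reward per unit cost. This quantity is (1) computed from the matrix $(P_{i,j}/C_i)$. The entries of that matrix are estimated to within $\delta_s/C_{\min}$, and its column maxima are at least $p^*/C_{\max}$. The proof of Lemma 1 applies to it, so (2) holds for this reward with $p^*$ replaced by $p^*C_{\min}/C_{\max}$.

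**Tightness** With fixed counts, let $\Delta=\max_i\mu(D_i)-\frac1n\sum_i\mu(D_i)$. Exploration alone contributes regret $\Delta\sum_s\varepsilon_s\ge\Delta(t-n)\varepsilon_t$. Hence $\mathcal L(t)=\Theta(t^{2/3}(\log t)^{1/3})$ unless all sources have the same reward.

## 6 Conclusions

The regret bound for EpsilonGreedy follows from two facts. A greedy choice loses at most a constant times the estimation error, and the expected squared errors at the queries to one source add up to at most a harmonic sum. Together they give the theorem of Chang et al. with explicit constants, and they show that neither fixed counts nor unit costs are needed.

## References

1. Nargesian, F., Asudeh, A., Jagadish, H.V.: Tailoring data source distributions for fairness-aware data integration. Proc. VLDB Endow. **14**(11), 2519–2532 (2021)
2. Chang, J., Cui, B., Nargesian, F., Asudeh, A., Jagadish, H.V.: Data distribution tailoring revisited: cost-efficient integration of representative data. VLDB J. **33**, 1283–1306 (2024)
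3. Slivkins, A.: Introduction to multi-armed bandits. Found. Trends Mach. Learn. **12**(1–2), 1–286 (2019). arXiv:1904.07272
4. Foster, D.J., Rakhlin, A.: Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730
5. Auer, P., Cesa-Bianchi, N., Fischer, P.: Finite-time analysis of the multiarmed bandit problem. Mach. Learn. **47**, 235–256 (2002)
6. Lattimore, T., Szepesvári, C.: Bandit Algorithms. Cambridge University Press (2020)
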